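# Measuring Diversity: An Impossibility Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mironov and Prokhorenkova (2025) proposed monotonicity, uniqueness, and continuity as axioms for a reliable diversity measure. We ask what else a measure with these properties can offer, and consider three requirements. Rankings should not depend on the unit of distance. The measure should be submodular, as coverage is. Finally, a clearly new object should be preferred to a near-duplicate. We prove that no measure meets all three requirements, even for Euclidean data and with unlimited computation, while any two of them can be met. In particular, we construct a polynomial-time measure on all finite metric spaces that satisfies the three axioms, is submodular, and prefers new objects to near-duplicates. It gives two objects at a small distance $r$ diversity of order $1/\log(1/r)$. This slow decay is essentially forced: the rate $1/\log^{1+\eta}(1/r)$ is impossible for every $\eta>0$.

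## 1 Introduction

Diversity measures are used to compare the outputs of generative models, to assemble recommendation lists, and to select training data. In these applications, a diverse collection is expected to cover the space of possible objects without spending its budget on repetitions. Usually, the only available information is the matrix of pairwise distances.

Mironov and Prokhorenkova (2025) showed that the popular measures can fail both when datasets are compared and when diversity is optimized. They proposed three axioms, constructed two NP-hard measures satisfying them, and asked for an efficient one. Behind this question is a broader one: can a function of pairwise distances behave as we expect coverage to behave?

The three axioms leave out part of this expectation. Coverage has diminishing returns, that is, it is submodular, and this property underlies the guarantees for greedy selection. Uniqueness penalizes only exact copies, whereas real datasets are full of near-copies. Also, distances between embeddings have no natural unit, so a ranking should survive rescaling.

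Our main result is that these expectations contradict each other. Take any scale-invariant submodular measure satisfying the three axioms, and any $\delta>0$. We prove that on some Euclidean dataset, this measure prefers an object within distance $\delta$ of the dataset to an object at distance $1$ from it.

We then locate the boundary of this impossibility. Dropping any one of the three additional requirements restores consistency. The hardest case is to keep submodularity together with the preference for new objects. We show that this is possible on every metric space and in polynomial time, but only for measures that are barely continuous at duplicates. Two of our constructions also answer the computational question of Mironov and Prokhorenkova for all metric inputs.

## 2 Measuring Diversity

A *collection* is a nonempty finite list of objects, possibly with duplicates, whose distances satisfy the triangle inequality. It is *Euclidean* if the distances are realized in $\mathbb R^m$ for some $m$. We write $X+x$ for $X$ with $x$ added, $d(x,X)$ for the distance from $x$ to the nearest object of $X$, and $tX$ for $X$ with all distances multiplied by $t$.

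Two known measures satisfying the three axioms will serve as examples. The first is MultiDimVolume (Mironov & Prokhorenkova, 2025):
$$\sum_{k=2}^n\ \max_{S\subseteq X,\ |S|=k}\ \prod_{\{u,v\}\subseteq S} d(u,v).$$
The second is the canonical Geometric Kernel Diversity (GKD) of Ban et al. (2026), the integral over $z\in\mathbb R^m$ of a Student kernel evaluated at $d(z,X)$. They prove that GKD does not depend on the ambient dimension, satisfies the three axioms on Euclidean collections, and is submodular. They compute it exactly for $m\le3$ and approximate it by sampling in general.

## 3 Drawbacks of Known Axiomatic Measures

**MultiDimVolume.** One motivation for the axioms was that maximizing the average distance in a square leaves the interior empty. MultiDimVolume has the same defect: for every $n\ge2$, all points of every maximizer lie on the boundary.

To see this, note that the points of a maximizer are distinct by uniqueness. View the measure as a function of one point $z\in\mathbb C$. Each summand is a maximum of moduli of polynomials in $z$, so it is subharmonic. The summand with $k=n$ is the modulus of a nonconstant polynomial, so its mean over a circle strictly exceeds its value at the center. Hence an interior point can always be moved to a better position. This is the classical argument for Fekete points.

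**GKD.** With bandwidth $\sigma$, adding a point at distance $r$ from a single point increases GKD by $r/\sqrt{r^2+4\sigma^2}$ (Ban et al., 2026). Theorem 4.4 below shows that this is enough to force undesirable comparisons. For every $K$, there is a collection on which GKD fails to prefer an object that is at least $K$ times farther from the collection than its competitor.

## 4 Axiomatic Approach

### 4.1 Definition of a Diversity Function

**Definition 4.1.** A *diversity function* $F$ is a permutation-invariant real function of the distance matrix, defined for collections of all sizes, that does not change when a duplicate is added. We normalize it to be $0$ on a single object.

Mironov and Prokhorenkova fix the size of the collection and prove that under their axioms it does not matter which objects are duplicated. Submodularity involves several sizes, so we make insensitivity to duplicates part of the definition. We denote the *gain* of $x$ by
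$$F(x\mid X)=F(X+x)-F(X),$$
and the diversity of two objects at distance $r$ by $\phi(r)$.

### 4.2 Axioms

We call $F$ *valid* if it satisfies the first three axioms below, which are those of Mironov and Prokhorenkova (2025).

**Axiom 1 (Monotonicity).** If no distance decreases and some distance increases, then $F$ increases.

**Axiom 2 (Uniqueness).** If $d(x,X)>0$, then $F(x\mid X)>0$.

**Axiom 3 (Continuity).** For each size, $F$ is continuous in the distance matrix, including at matrices with duplicates.

The remaining axioms express the requirements from the introduction.

**Axiom 4 (Scale invariance).** For all $t>0$, we have $F(X)\le F(Y)$ if and only if $F(tX)\le F(tY)$.

This restricts only the ranking. We do not assume that $F$ is homogeneous.

**Axiom 5 (Submodularity).** If $\emptyset\ne X\subseteq Y$, then $F(x\mid Y)\le F(x\mid X)$.

**Axiom 6 (Robust uniqueness).** There is a constant $K\ge1$ such that $F(y\mid X)>F(x\mid X)$ whenever $d(y,X)\ge K\,d(x,X)$ and $d(y,X)>0$.

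Uniqueness is the case $d(x,X)=0$. The constant $K$ may be arbitrarily large, so the axiom decides only lopsided comparisons. Still, it excludes the degenerate optima of Section 3.

**Proposition 4.2.** *Let $F$ satisfy Axiom 6. Let $X$ consist of $n\ge2$ distinct points of a metric space $U$, with minimum distance $\mu$. Suppose that no replacement of one point increases $F(X)$. Then every point of $U$ is within $K\mu$ of $X$, and any $n$ points of $U$ have minimum distance less than $2K\mu$.*

The proof is in Appendix E.

### 4.3 Incompatibility of the Axioms

**Theorem 4.3.** *Let $F$ be valid, scale-invariant, and submodular on Euclidean collections. For every $\delta>0$, there are a finite set $X$ and points $x,y$ in a Euclidean space such that*
$$d(x,X)\le\delta,\qquad d(y,X)=1,\qquad F(X+x)>F(X+y).$$
*In particular, no diversity function satisfies Axioms 1–6.*

A natural response is to give up scale invariance and fix a bandwidth. The next theorem shows that this does not help if $\phi$ is Hölder continuous at zero, however small the exponent.

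**Theorem 4.4.** *Let $F$ be valid, submodular, and robustly unique on Euclidean collections. Then there is no $\eta>0$ for which $\phi(r)=O\big(\log^{-1-\eta}(1/r)\big)$ as $r\to0$.*

Both theorems are proved in Appendix A. The conflict arises for objects with two attributes, say color and shape, arranged in a large grid. An object loses some gain if its color is already common, and it loses the same amount if its shape is. Submodularity forces these two losses to add up. Monotonicity allows only one of them, since the grid is more diverse than an equally large collection of a single color. So both losses vanish in the limit, and a nearby object is worth as much as a more distant one. The main work is to propagate this effect across many scales while adding little diversity overall.

### 4.4 Related Properties in Previous Works

Weitzman (1992) wanted the gain of $x$ to equal $d(x,X)$, which cannot be achieved in general. Robust uniqueness is an ordinal, approximate form of his requirement. Insensitivity to duplicates is the twinning property of Solow and Polasky (1994).

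Dowden (2011) formulated versions of Axioms 1–4 for metric spaces and satisfied them by a recursion over subsets. He also proved that a strong equidistance axiom is inconsistent with the first three. That result does not involve submodularity.

Nehring and Puppe (2002) define diversity as coverage of attributes, which makes it submodular, and study when it is determined by pairwise dissimilarities. Bryant and Tupper (2026) study submodular diversities on a given ground set, without requiring them to be functions of the distances. The form of our result, three requirements of which any two are compatible, follows the impossibility theorem for clustering of Kleinberg (2002).

## 5 Diversity Measures with All but One Property

**Theorem 5.1.** *The three measures defined below are valid and have the properties in Table 1. Moreover, TourDiv has $\phi(r)=\Theta(1/\log(1/r))$ as $r\to0$, so the exponent in Theorem 4.4 is optimal.*

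*Table 1: Properties of the constructed measures. The crosses follow from Theorem 4.3.*

| Measure | Collections | Scale invariance | Submodularity | Robust uniqueness | Complexity |
|---|---|---|---|---|---|
| LinkageDiv | all metric | ✓ | ✗ | ✓ ($K=2$) | $O(n^2)$ operations |
| TourDiv | all metric | ✗ | ✓ | ✓ ($K=8$) | polynomial |
| BrownianMax | Euclidean | ✓ | ✓ | ✗ | not claimed |

**LinkageDiv.** The *$r$-clusters* of $X$ are the connected components of the graph joining objects at distance at most $r$. Let $k_r(X)$ be their number. Let $\Sigma_r(X)$ be the sum, over unordered pairs of distinct $r$-clusters, of the minimum distance between them. Integrating over thresholds, as IntegralMaxClique does (Mironov & Prokhorenkova, 2025), we put
$$P(X)=\int_0^\infty\Big(\frac{\Sigma_r(X)}{r+\Sigma_r(X)}\Big)^2dr,\qquad \mathrm{LinkageDiv}(X)=P(X)+\int_0^\infty\big(3^{k_r(X)}-3\big)\,dr .$$
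The term $P$ responds to every distance, and the second term provides robust uniqueness. The proofs are in Appendix B.

**TourDiv.** We start from HamDiv, the length of a shortest tour (Hu et al., 2024), and use the relaxation of Held and Karp (1970) to count objects at a given resolution $r>0$. Add a root $o$ to $X$ and define the costs
$$c_{uv}=\min(1,d(u,v)/r),\qquad c_{uo}=1/2\qquad(u,v\in X).$$
For weights $z$ on the edges of the complete graph on $X+o$, let $z(\partial A)$ be the total weight of the edges leaving $A$. Define
$$N_r(X)=\min\Big\{\sum_e c_ez_e:\ z\ge0,\ z(\partial A)\ge2\text{ for all }\emptyset\ne A\subseteq X\Big\}.$$
For integers $j$, put
$$\theta_j=\frac{10}{10-j}\quad(j\le0),\qquad \theta_j=1+\frac j{11}\quad(j\ge0),\qquad w_j=\theta_j-\theta_{j-1}.$$
Let $\widetilde X$ be $X$ with the metric $d/(1+d)$. We define
$$M(X)=\sum_{j\in\mathbb Z}w_j\big(N_{2^j}(X)-1\big)+\frac{P(\widetilde X)}{33},\qquad \mathrm{TourDiv}(X)=1-e^{-M(X)}.$$

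On a fixed finite ground set, it is known that any strictly increasing set function becomes submodular after a sufficiently concave transformation (cf. Chambers & Echenique, 2009). Here one transformation must work for all collections, including those with arbitrarily small gains. The weights make this possible: a gain of $M$ of small size $h$ is determined by $d(x,X)$ up to an error $O(h^2)$, and the concavity of the exponential absorbs an error of this order.

The proofs are in Appendix C. For rational distances, $M$ is rational and can be computed exactly in polynomial time, so comparisons by TourDiv are exact.

**BrownianMax.** Let $B$ be Lévy's Brownian motion, a centered Gaussian field with $\mathbb E(B_x-B_y)^2=\|x-y\|$. Put
$$\mathrm{BrownianMax}(X)=\mathbb E\max_{x\in X}B_x.$$
This is a classical functional, and its monotonicity is a strict form of the Sudakov–Fernique inequality (Fernique, 1975). We verify its properties in Appendix D.

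## 6 Discussion

The grid argument has a further consequence that needs neither scale invariance nor robust uniqueness.

**Proposition 6.1.** *If $F$ is valid and submodular on Euclidean collections, then $n$ objects with pairwise distances bounded by a fixed constant have diversity $o(n)$.*

Thus, no such measure counts $n$ orthonormal embeddings as $n$ objects, as the Vendi Score does (Friedman & Dieng, 2023). The proposition also explains why $M$ needs a concave transformation.

**Greedy selection.** If we try every first object, greedy selection attains a $1-1/e$ fraction of the optimal TourDiv (Nemhauser et al., 1978). This says little when $M$ is large, because TourDiv saturates. However, the same choices are good for $M$ itself.

**Proposition 6.2.** *From any first object, greedy selection of $k$ objects from a finite metric space attains at least $1/2.4$ of the maximum of $M$ over $k$-element subsets.*

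Both propositions are proved in Appendix E.

**The triangle inequality.** Mironov and Prokhorenkova allow arbitrary dissimilarities. In that generality no valid measure is submodular, so TourDiv cannot be extended to it. Indeed, if $d(u,v)=d(u,w)=\varepsilon$ and $d(v,w)=1$, then $\phi(1)\le F(\{u,v,w\})\le2\phi(\varepsilon)$, which fails for small $\varepsilon$.

**Limitations.** The impossibility proofs use collections of unbounded size and dimension, and we make no claim for a fixed dimension. We have not evaluated the constructed measures empirically.

## 7 Conclusion

A monotone, unique, and continuous diversity measure can have any two of scale invariance, submodularity, and robust uniqueness, but never all three. A submodular measure that reliably rejects near-duplicates exists and is efficiently computable, but it needs a preferred scale and an essentially logarithmic response to small distances. We leave open whether a valid, scale-invariant, submodular measure exists on all metric collections, rather than only on Euclidean ones.

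## A Incompatibility of the Axioms: Proofs

### A.1 The Grid

Call a function $\psi$ on the finite subsets of a metric space *admissible* if:

- $\psi(\emptyset)=0$;
- all gains lie in $[0,1]$ and do not increase as the set grows, starting from the empty set;
- $\psi(Y)\le\psi(Y')$ whenever some bijection $Y\to Y'$ decreases no distance.

In particular, isometric sets have equal values. A *simplex of side $r$* is a set whose pairwise distances all equal $r$. Let $E(n,r)$ be the value of such a set with $n$ points, and let $e(n,r)=E(n+1,r)-E(n,r)$. This quantity is nonincreasing in $n$. When arbitrarily large simplices exist, we put $e(\infty,r)=\lim_n e(n,r)=\lim_n E(n,r)/n$.

The *$r$-grid* is $\mathbb N\times\mathbb N$, where distinct cells are at distance $r$ if they share a row or a column, and at distance $\sqrt2\,r$ otherwise.

**Lemma A.1.** *Every admissible function on the $r$-grid satisfies $e(\infty,\sqrt2\,r)\le e(\infty,r)$.*

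*Proof.* Fix $m$. A *block* is a set of $m$ cells in one row or in one column. Let $z_t$ be the value of a union of $t$ blocks, no two of which meet a common row or column. All such unions are isometric. The increments $z_{t+1}-z_t$ are nonnegative and nonincreasing, so
$$\varepsilon_t:=2z_{t+1}-z_t-z_{t+2}\to0.$$

Fix $t$ and $n>m$. Let $Z$ be such a union of $t$ blocks that avoids the first $n$ rows and columns. Take a cell $x=(i,j)$ with $m<i,j\le n$, and let $A=\{i\}\times[m]$ and $B=[m]\times\{j\}$. By submodularity,
$$\psi(Z\cup A\cup B+x)+\psi(Z+x)\le\psi(Z\cup A+x)+\psi(Z\cup B+x).$$
Without $x$, these four sets have values $z_{t+2},z_t,z_{t+1},z_{t+1}$. Also, $A+x$ and $B+x$ are simplices of side $r$. Hence
$$\psi(x\mid Z\cup A\cup B)\le2e(m,r)-\psi(x\mid Z)+\varepsilon_t .$$
Adding to $Z$ any $N$ cells in distinct unused rows and columns shows that $E(N,\sqrt2\,r)\le z_t+N\psi(x\mid Z)$. Therefore $\psi(x\mid Z)\ge e(\infty,\sqrt2\,r)$.

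Now add the cells of $[n]^2$ to $Z$ in lexicographic order. Each cell $x$ as above comes after its blocks $A$ and $B$, and there are at most $2mn$ other cells. Since all distances in $[n]^2$ are at least $r$,
$$E(n^2,r)\le\psi([n]^2)\le z_t+2mn+(n-m)^2\big(2e(m,r)-e(\infty,\sqrt2\,r)+\varepsilon_t\big).$$
Divide by $n^2$ and let $n$, then $t$, then $m$ tend to infinity. We get $e(\infty,r)\le2e(\infty,r)-e(\infty,\sqrt2\,r)$. ∎

**Lemma A.2.** *Let $r_l=2^{-l/2}$. For all $L\ge1$ and $\varepsilon>0$, there are $N$ and a finite set $W$ of unit vectors with the following properties. The minimum distance in $W$ is $r_L$, the set $W$ contains a simplex of side $1$ with $N+1$ points, and every admissible function on $W$ satisfies $e(N,1)\le e(1,r_L)+\varepsilon$.*

*Proof.* Take orthonormal vectors $c^l,u^l_i,v^l_j$ for $1\le l\le L$ and $i,j\in\mathbb N$. Let $\Omega$ consist of the unit vectors
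$$\sqrt{1-r_l^2}\;c^l+\frac{r_l}{\sqrt2}\,(u^l_i+v^l_j).$$
For each $l$ they form an $r_l$-grid, and different grids are orthogonal. Applying Lemma A.1 to each grid gives $e(\infty,1)\le e(\infty,r_L)\le e(1,r_L)$ for every admissible function on $\Omega$.

Exhaust $\Omega$ by increasing finite sets $W_N$, where $W_N$ contains a pair at distance $r_L$ and a simplex of side $1$ with $N+1$ points. Suppose that each $W_N$ carries an admissible $\psi_N$ violating the claim. Then $\psi_N$ has $e(n,1)>e(1,r_L)+\varepsilon$ for all $n\le N$. Since $0\le\psi_N(Y)\le|Y|$, a diagonal subsequence converges on every finite $Y\subset\Omega$. The limit is admissible and has $e(\infty,1)\ge e(1,r_L)+\varepsilon$, a contradiction. ∎

### A.2 Propagation across Scales

Both theorems will follow from the next statement.

**Proposition A.3.** *Let $f$ be a real function on the finite sets containing $0$ in an infinite-dimensional Hilbert space. Let $\lambda\ge2$ be a power of two and let $\eta>0$. Assume that:*

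1. *$f(X)\le f(X')$ whenever some bijection $X\to X'$ fixes $0$ and decreases no distance;*
2. *gains are nonnegative and do not increase as the set grows;*
3. *$f(y\mid X)\ge f(x\mid X)$ whenever $d(y,X)\ge\lambda\,d(x,X)$;*
4. *$f(x\mid\{0\})=O(s^{-1-\eta})$ for $\|x\|=\lambda^{-s}$ and integers $s\ge1$.*

*Then $f(y\mid\{0\})=0$ for every $y$.*

*Proof.* We build a set of small total value over which close points have exponentially small gains. Then we reach $y$ by many short steps.

For $s\ge1$, let $g_T(s)$ be the gain over $T$ of a vector of length $\lambda^{-s}$ orthogonal to $T$. It is well defined by assumption 1. By assumptions 2 and 3, it is nonincreasing in both $T$ and $s$. Put $g_T(s)=g_T(1)$ for $s\le0$. By assumption 4, for some constant $A$,
$$g_T(s)\le\alpha_s:=A\max(s,1)^{-1-\eta}.$$
Set $\omega=2\lambda$ and $\varepsilon=1/(4\omega^4)$. Take $W$ from Lemma A.2 for this $\varepsilon$ and for $r_L=\lambda^{-5}$. Below, $C$ denotes constants depending only on $A,\eta,\lambda$.

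**Step 1: one insertion.** For $s\ge3$, an *insertion at level $s$* adds to $T$ a copy $W'$ of $\lambda^{1-s}W$ orthogonal to $T$. Let $T'=T\cup W'$. If $T\subseteq X\subset T'$ and $x\in T'\setminus X$, then $\lambda^{-s-4}\le d(x,X)\le\lambda^{1-s}$. By assumptions 2 and 3,
$$a:=g_{T'}(s+5)\le f(x\mid X)\le g_T(s-2)=:b. \tag{1}$$

All points of $W'$ have the same distances to the points of $T$. So, if $a<b$, the function
$$\psi(Y)=\frac{f(T\cup Y)-f(T)-a|Y|}{b-a}$$
is admissible on $W'$. Consider the two gains compared in Lemma A.2. The last point of the simplex is at distance $\lambda^{1-s}$ from the set it joins, so its $f$-gain is at least $g_{T'}(s)$. The second point of the closest pair is at distance $\lambda^{-s-4}$ from the set it joins, so its $f$-gain is at most $g_T(s+3)$. Thus $g_{T'}(s)\le g_T(s+3)+\varepsilon(b-a)$. This also holds if $a=b$, since the two gains are then equal. Equivalently,
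$$g_{T'}(s)+\varepsilon g_{T'}(s+5)\le g_T(s+3)+\varepsilon g_T(s-2). \tag{2}$$
Inequality (2) remains true if $T$ is replaced by a subset containing $0$ and $T'$ by a superset.

**Step 2: one round.** Define the smoothed gains and their differences by
$$G_T(p)=\sum_{s\in\mathbb Z}\omega^{-|s-p|}g_T(s),\qquad D_T(p)=G_T(p)-G_T(p+1).$$
The difference $D_T(p)$ is the same weighted sum of the nonnegative numbers $g_T(s)-g_T(s+1)$. Hence $0\le D_T(p\pm1)\le\omega D_T(p)$. By the choice of $\varepsilon$,
$$\varepsilon\big(G_T(p-2)-G_T(p+2)\big)\le D_T(p+2),\qquad \varepsilon\big(G_T(p+1)-G_T(p+5)\big)\le D_T(p). \tag{3}$$

Fix an integer $V\ge1$. For $p\ge V+3$, *round $p$* makes one insertion at each level $s$ with $|s-p|\le V$. Suppose that it takes $T$ to $T'$. Then (2) holds at these levels. At every other level, (2) holds after adding $\alpha_s$ to its right side, because $g_{T'}(s)\le\alpha_s$ and $g_{T'}(s+5)\le g_T(s-2)$. Summing with the weights $\omega^{-|s-p|}$ gives
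$$G_{T'}(p)+\varepsilon G_{T'}(p+5)\le G_T(p+3)+\varepsilon G_T(p-2)+R_p,\qquad R_p=\sum_{|s-p|>V}\omega^{-|s-p|}\alpha_s .$$
By (3), the left side is at least $(1+\varepsilon)G_{T'}(p+1)$, and the right side is at most $(1+\varepsilon)G_T(p+2)+R_p$. Therefore
$$G_{T'}(p+1)\le G_T(p+2)+R_p. \tag{4}$$

**Step 3: a sweep from fine to coarse scales.** Fix $s_0\ge3$ and put $p_0=s_0+V$. Choose $p_1\ge p_0$ so large that $G_{\{0\}}(p_1+2)\le\omega^{-V}$. Start with $T_{p_1+1}=\{0\}$ and perform the rounds $p=p_1,p_1-1,\dots,p_0$. Let $T_p$ be the set after round $p$.

In $\sum_{p\ge p_0}R_p$, the terms with $s\ge1$ contribute at most $2\omega^{-V}\sum_{s\ge1}\alpha_s$. The terms with $s\le0$ contribute at most $4A\omega^{-p_0}$. So (4) gives
$$G_{T_p}(p+1)\le C\omega^{-V}\qquad(p_0\le p\le p_1+1). \tag{5}$$

**Step 4: the cost of the sweep.** By (1) and (5), the insertion at level $s$ in round $p$ increases $f$ by at most
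$$|W|\,g_{T_{p+1}}(s-2)\le C\min\big(\alpha_{s-2},\ \omega^{|s-p|-V}\big).$$
Choose $\gamma\in(0,1)$ with $\gamma(1+\eta)>1$, and use $\min(u,v)\le u^\gamma v^{1-\gamma}$. For fixed $s$, the nonnegative integer $V-|s-p|$ takes each value at most twice. So all insertions at level $s$ together cost at most $C\alpha_{s-2}^\gamma$. Only levels $s\ge s_0$ are used, and hence
$$f(T_{p_0})-f(\{0\})\le C\sum_{s\ge s_0-2}\alpha_s^\gamma.$$
This bound does not depend on $V$.

**Step 5: reaching $y$.** Add to $T_{p_0}$ points along the segment from $0$ to $y$, with steps of length at most $\lambda^{-p_0-2}$. By assumptions 2 and 3 and by (5), each has gain at most $g_{T_{p_0}}(p_0+1)\le C\omega^{-V}$. The resulting set contains $\{0,y\}$, so
$$f(y\mid\{0\})\le C\sum_{s\ge s_0-2}\alpha_s^\gamma+C\big\lceil\|y\|\lambda^{s_0+V+2}\big\rceil(2\lambda)^{-V}.$$
Let $V\to\infty$ and then $s_0\to\infty$. ∎

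### A.3 Proof of Theorem 4.4

Suppose that $\phi(r)=O(\log^{-1-\eta}(1/r))$. Then $f=F$ satisfies the assumptions of Proposition A.3 for any power of two $\lambda\ge\max(K,2)$. Hence $\phi\equiv0$, contradicting uniqueness. ∎

### A.4 Proof of Theorem 4.3

Suppose that the conclusion fails for some $\delta$, and let $\lambda\ge\max(1/\delta,2)$ be a power of two. Rescaling so that $d(y,X)=1$ shows that $F$ satisfies assumption 3 of Proposition A.3. (If $d(y,X)=0$, both gains there vanish.) We will use scale invariance to build a function that also satisfies assumption 4.

**A homogeneous representation.** The function $\phi$ is continuous and strictly increasing, with $\phi(0)=0$. Let $X$ have at least two distinct points. Then $F(tX)$ is positive and tends to $0$ as $t\to0$. So $F(t_0X)=\phi(u)$ for some $t_0,u>0$. Put $H(X)=u/t_0$. Scale invariance gives
$$F(tX)=\phi(tH(X))\quad\text{for all }t>0.$$
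Thus $H$ ranks collections as $F$ does, $H(tX)=tH(X)$, and $H$ of a pair is its distance.

Let $X\subseteq Y$ with $|X|\ge2$. Submodularity at scale $t$ reads
$$\phi(tH(Y+x))-\phi(tH(Y))\le\phi(tH(X+x))-\phi(tH(X)).$$
Integrate against $dt/t$ over $[\tau',\tau]$ and let $\tau'\to0$. The contributions of the lower endpoint vanish because $\phi(0+)=0$. We obtain, for every $\tau>0$,
$$\int_{\tau H(Y)}^{\tau H(Y+x)}\phi(u)\frac{du}u\ \le\ \int_{\tau H(X)}^{\tau H(X+x)}\phi(u)\frac{du}u. \tag{6}$$
Let $\Phi(v)=\int_1^v\phi(u)\,du/u$, a strictly increasing function. Taking $\tau=1$ shows that $\Phi\circ H$ is submodular on sets with at least two points.

**A self-similar set.** Take orthogonal vectors $y_0,y_1,\dots$ with $\|y_i\|=\lambda^{-i}$. Let $S_n=\{0,y_0,\dots,y_n\}$ and $H_n=H(S_n)$. The set $S_n\setminus\{y_0\}$ is isometric to $\lambda^{-1}S_{n-1}$. For $n\ge2$, apply (6) with
$$X=S_{n-1}\setminus\{y_0\},\qquad Y=S_{n-1},\qquad x=y_n,\qquad \tau=\lambda/H_{n-1}.$$
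The left integral starts at $\lambda$ and the right one ends at $1$. Therefore
$$\phi(\lambda)\log\frac{H_n}{H_{n-1}}\le\phi(1)\log\frac{H_{n-1}}{H_{n-2}}.$$
Put $\rho=\phi(1)/\phi(\lambda)<1$. It follows that $H_n$ increases to a finite limit $H_\infty$, and that $\Phi(H_n)-\Phi(H_{n-1})=O(\rho^n)$.

**The contradiction.** For finite sets $X\ni0$ in an infinite-dimensional Hilbert space orthogonal to all $y_i$, define
$$f(X)=\lim_{n\to\infty}\Phi\big(H(X\cup S_n)\big).$$
The limit exists because $\Phi(H(X\cup S_n))-\Phi(H_n)$ is nonnegative and nonincreasing in $n$.

Assumptions 1–3 of Proposition A.3 hold for each $n$ and pass to the limit. For assumption 1, an expansion of $X$ fixing $0$ also expands $X\cup S_n$. Assumption 2 follows from uniqueness and (6). For assumption 3, note that $d(x,X\cup S_n)=d(x,X)$.

Finally, if $\|x\|=\lambda^{-s}$, then $S_{s-1}+x$ is isometric to $S_s$. By submodularity,
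$$f(x\mid\{0\})\le\Phi(H_s)-\Phi(H_{s-1})=O(\rho^s),$$
which gives assumption 4. The proposition yields $f(\{0,y\})=f(\{0\})=\Phi(H_\infty)$ for every $y$. But $f(\{0,y\})\ge\Phi(\|y\|)$, a contradiction when $\|y\|>H_\infty$. ∎

## B Properties of LinkageDiv

**Lemma B.1.** *The function $P$ is continuous and satisfies monotonicity. Moreover, for $d=d(x,X)$:*

1. *$k_r(X+x)=k_r(X)+1$ if $r<d$;*
2. *$k_{r+d}(X)\le k_r(X+x)\le k_r(X)$ if $r\ge d$;*
3. *$|P(x\mid X)|\le d$.*

*Proof.* If $r>0$ is not an entry of the distance matrix, the $r$-clusters are unchanged by small perturbations. The integrand of $P$ is at most $1$ and vanishes beyond the diameter. Continuity follows by dominated convergence.

Increasing distances refines the clusters and does not decrease $\Sigma_r$, as one sees by choosing a new cluster inside each old one. For all sufficiently small $r$, the clusters are the classes of duplicates. Then either some class splits or some distance between classes grows, so $\Sigma_r$ increases strictly. This proves monotonicity.

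If $r<d$, then $x$ forms a new cluster and $\Sigma_r$ does not decrease. Now let $r\ge d$, and let $z\in X$ be nearest to $x$. Then $x$ and $z$ lie in the same cluster, and $d(z,u)\le d(x,u)+d$ for every $u$. So the partition of $X$ induced by the $r$-clusters of $X+x$ lies between its partitions into $r$-clusters and $(r+d)$-clusters. This proves item 2 and gives $\Sigma_r(X+x)\le\Sigma_r(X)$.

For each $(r+d)$-cluster $A$ of $X$, choose an $r$-cluster $A^*$ of $X+x$ with $A^*\cap X\subseteq A$. For distinct $A,B$ we have $d(A^*,B^*)>r$, so
$$d(A,B)\le d(A^*,B^*)+d\le(1+d/r)\,d(A^*,B^*).$$
Hence $\Sigma_{r+d}(X)/(r+d)\le\Sigma_r(X+x)/r$. The integrand $b_r$ of $P$ is an increasing function of $\Sigma_r/r$. Thus $b_{r+d}(X)\le b_r(X+x)\le b_r(X)$ for $r\ge d$. Integrating,
$$-d\le-\int_d^{2d}b_r(X)\,dr\le P(x\mid X)\le\int_0^d1\,dr=d.\qquad∎$$

**Monotonicity, continuity, and scale invariance.** Write $Q$ for LinkageDiv. Its second term is nondecreasing in the distances and is continuous by the same argument as for $P$. Both terms ignore duplicates and are homogeneous of degree one.

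**Robust uniqueness.** Let $a=d(x,X)$ and $b=d(y,X)>0$ with $b\ge2a$, and write $k_r=k_r(X)$. Lemma B.1 gives
$$Q(x\mid X)\le2\int_0^a3^{k_r}dr+a,\qquad Q(y\mid X)\ge2\int_0^b3^{k_r}dr-\int_b^{2b}(3^{k_r}-3)\,dr-b.$$
Since $k_r$ is nonincreasing in $r$,
$$Q(y\mid X)-Q(x\mid X)\ge(b-2a)3^{k_b}+2b-a>0.$$

**Complexity.** A minimum spanning tree gives the order of the at most $n-1$ cluster merges in $O(n^2)$ operations. Each merge updates $O(n)$ distances between clusters. Between merges, $k_r$ and $\Sigma_r$ are constant, and both integrands have rational antiderivatives.

## C Properties of TourDiv

We use the splitting-off theorem (Lovász, 1979, Problem 6.53). Let a multigraph on $U+x$ be $k$-edge-connected, where $k\ge2$ and $|U|\ge2$, and let $x$ have even degree. Then the edges at $x$ can be paired so that replacing each pair $ux,xv$ by $uv$, and discarding loops, gives a $k$-edge-connected multigraph on $U$. Its use for the Held–Karp relaxation follows Goemans and Bertsimas (1993).

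**Lemma C.1.** *Let $\gamma=\min(1,d(x,X)/r)$. Then $\max(0,2\gamma-1)\le N_r(x\mid X)\le\min(1,2\gamma)$.*

*Proof.* For the upper bound, extend an optimal solution for $X$ by an edge of weight $2$ from $x$ to the root or to its nearest neighbor.

For the lower bound, take an optimal vertex of the polyhedron for $X+x$. It is rational, so multiplying it by some positive integer $q$ makes all weights even integers. This gives a $2q$-edge-connected multigraph. Split off $x$.

There are at least $q$ pairs, and the pair $ux,xv$ saves $c_{ux}+c_{xv}-c_{uv}$. This is nonnegative because $c$ satisfies the triangle inequality. It is also at least $2\gamma-1$. Indeed, this is immediate if $u,v\in X$, the saving is at least $\gamma$ if exactly one endpoint is $o$, and it equals $1$ if both are. Dividing the resulting multigraph by $q$ gives a feasible solution for $X$ with the required saving. ∎

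**Monotonicity and continuity.** A single object has $N_r=1$. By Lemma C.1, $N_r$ ignores duplicates and
$$0\le N_r(X)-1\le n\min(1,2\operatorname{diam}(X)/r). \tag{7}$$
So the series defining $M$ converges locally uniformly. Each $N_r$ is continuous and nondecreasing in the distances, being a minimum of finitely many nonnegative linear forms in $c$. By Lemma B.1, the term $P(\widetilde X)$ makes monotonicity strict.

**Bounds on gains.** Direct calculation gives, for all $j$,
$$1\le\frac{w_{j+1}}{w_j}\le\frac65,\qquad w_j\ge\frac{\min(1,2^j)}{11},\qquad \frac1{\theta_{j-1}}-\frac1{\theta_j}\le\frac1{10},\qquad \frac{\theta_j}{\theta_{j-1}}\le\frac{11}{10}. \tag{8}$$
Let $\theta(d)$ and $w(d)$ equal $\theta_j$ and $w_j$ at $d=2^j$, and be linear between consecutive powers of two. Put $h=\theta-w/3$. Since $\theta_{j-1}<h(2^j)<\theta_j$, the function $h$ is positive and increasing. We claim that, for $d=d(x,X)>0$,
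$$h(d)\le M(x\mid X)<h(8d). \tag{9}$$

Sum the bounds of Lemma C.1 over $r=2^j$ with the weights $w_j$. Both sums are linear in $d$ between consecutive powers of two. At $d=2^i$, the lower sum equals $\theta_i$, and by (8) the upper sum is
$$\theta_{i+1}+\sum_{l\ge1}2^{-l}w_{i+1+l}\le\theta_{i+1}+\tfrac54w_{i+2}\le\theta_{i+3}-\tfrac34w_{i+3}.$$
So the gain of the series lies between $\theta(d)$ and $\theta(8d)-\frac34w(8d)$. By Lemma B.1, the gain of the remaining term has absolute value at most $\min(1,d)/33\le w(d)/3\le w(8d)/3$. This proves (9).

**Robust uniqueness.** The bounds (9) give Axiom 6 with $K=8$ for $M$, and hence for TourDiv. They also give $\phi(r)=\Theta(1/\log(1/r))$.

**Submodularity.** Write $F=1-e^{-M}$. It suffices to prove $F(x\mid X+y)\le F(x\mid X)$. This inequality is symmetric in $x$ and $y$, so we may assume $d:=d(x,X)\le d(y,X)$. The case $d=0$ is trivial. Otherwise, (9) gives
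$$F(x\mid X+y)\le e^{-M(X)}e^{-h(d)}\big(1-e^{-h(8d)}\big),\qquad F(x\mid X)\ge e^{-M(X)}e^{-h(d)}\big(e^{h(d)}-1\big).$$
Let $2^j\le d<2^{j+1}$, so that $h(d)>\theta_{j-1}$ and $h(8d)<\theta_{j+4}$. For $u>0$,
$$\frac1{1-e^{-u}}=\frac12+\frac12\coth\frac u2\ge\frac12+\frac1u.$$
By (8), $1/\theta_{j-1}\le1/2+1/\theta_{j+4}$. Therefore
$$1-e^{-h(8d)}\le\Big(\frac12+\frac1{\theta_{j+4}}\Big)^{-1}\le\theta_{j-1}\le e^{h(d)}-1,$$
as required.

**Complexity.** Remove duplicates and assume $n\ge2$. Each $N_r$ is computable exactly in polynomial time by the ellipsoid method, with minimum cut as the separation oracle (Grötschel et al., 1988). It remains to sum the two tails of the series.

If $r$ is at most the minimum distance, then $N_r=n$ by Lemma C.1. So the lower tail is $(n-1)\theta_j$ for the appropriate $j$.

For the upper tail, let $m=\binom{n+1}2$. By Cramer's rule, the coordinates of a vertex $z$ have a common denominator of at most $m!$. By (7), an optimal vertex satisfies
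$$2\le z(\partial X)\le2N_r\le2+4n\operatorname{diam}(X)/r.$$
Thus $z(\partial X)=2$ once $r>4n\,m!\operatorname{diam}(X)$. In this range $N_r=1+\ell/r$, where $\ell$ is the minimum of $\sum_{\{u,v\}\subseteq X}d(u,v)z_{uv}$ over feasible $z$ with $z(\partial X)=2$. As $w_j$ is constant for $j\ge0$, the upper tail is a geometric series. The number of remaining terms is polynomial in the input length.

## D Properties of BrownianMax

We use the following theorem of Schoenberg (1937). For distinct Euclidean points $x_1,\dots,x_n$, there are affinely independent vectors $v_i$ with $\|v_i-v_j\|^2=\|x_i-x_j\|$. Consequently, the matrix
$$\Gamma_{ij}(d)=1+\tfrac12(d_{1i}+d_{1j}-d_{ij})$$
is positive definite for distinct points, and positive semidefinite in general. It is the covariance of $(B_{x_i}-B_{x_1}+\xi)_i$, where $\xi$ is an independent standard Gaussian. So BrownianMax is the expected maximum of a centered Gaussian vector with covariance $\Gamma(d)$.

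This representation gives continuity. It also gives uniqueness, since each coordinate of a nondegenerate Gaussian vector is the strict maximum with positive probability. The measure ignores duplicates and is homogeneous of degree $1/2$. It is submodular because $X\mapsto\max_{x\in X}B_x$ is submodular for every realization of $B$.

For monotonicity, let $d\le d'$ and $d\ne d'$. Remove the duplicates of $d'$, which are also duplicates of $d$. For $0<t\le1$, the covariance $(1-t)\Gamma(d)+t\Gamma(d')$ is positive definite. Let $p_t>0$ be the corresponding Gaussian density.

As distributions, the second derivatives of $\max(z_1,\dots,z_n)$ satisfy $\sum_j\partial_{ij}\max=0$. For $i\ne j$, the distribution $\mu_{ij}=-\partial_{ij}\max$ is a positive multiple of surface measure on $\{z_i=z_j=\max z\}$. The heat equation for $p_t$ therefore gives
$$\frac d{dt}\int\max(z)\,p_t(z)\,dz=\frac12\sum_{i<j}(d'_{ij}-d_{ij})\int p_t\,d\mu_{ij}>0.$$
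Continuity at $t=0$ proves monotonicity. This completes the proof of Theorem 5.1. ∎

## E Proofs of the Remaining Propositions

**Proposition 4.2.** Let $x$ belong to a closest pair of $X$, and let $X'=X\setminus\{x\}$, so that $d(x,X')=\mu$. A point $y$ with $d(y,X')\ge K\mu$ would be an improving replacement for $x$. Hence the $n-1$ open balls of radius $K\mu$ centered at the points of $X'$ cover $U$. Among any $n$ points of $U$, two lie in the same ball. ∎

**Proposition 6.1.** By monotonicity, it suffices to consider simplices of a fixed side. Replacing $F(X)$ by $F(tX)$, we may take this side to be $1$. On the set $\Omega$ from Lemma A.2, put $\psi(\emptyset)=0$ and $\psi(Y)=1+F(Y)/\phi(\sqrt2)$ for nonempty $Y$. This function is admissible because $\Omega$ has diameter at most $\sqrt2$. Hence
$$e(\infty,1)\le e(1,r_L)=\phi(r_L)/\phi(\sqrt2).$$
Letting $L\to\infty$ gives $e(\infty,1)=0$. ∎

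**Proposition 6.2.** Let $X_i$ consist of the first $i$ greedy objects, and let $d_i$ be the distance from the next one to $X_i$. By robust uniqueness, every object is within $8d_i$ of $X_i$.

Order any $k$-element set $Y$ so that each object is a farthest one from the set of its predecessors. Let $d_i'$ be this distance for the $(i+1)$-st object. The first $i+1$ objects of $Y$ are pairwise at least $d_i'$ apart, and two of them are within $8d_i$ of the same object of $X_i$. So $d_i'\le16d_i$. By (8), $h(128d)\le1.1^9h(d)$ for every $d>0$. Applying (9) twice,
$$M(Y)\le\sum_{i<k}h(128d_i)\le1.1^9\sum_{i<k}h(d_i)\le2.4\,M(X_k).\qquad∎$$
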